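# A Direct Convergence Proof for Off-Policy Gradient and Emphatic Actor-Critic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the convergence theorem of Maei (2018) for Gradient Actor-Critic, and of the gradient formula on which it rests. The proof comes from one observation: the long-run expected Actor update is the exact gradient for every value of the Critic's weights, not only at their fixed point. The gradient formula then becomes the derivative of a telescoping sum. The Critic only has to stay bounded, so two-timescale theory is unnecessary and the ratio of the step sizes is arbitrary. The only probabilistic limit theorem used is martingale convergence. The proof also covers Emphatic Actor-Critic for every $\lambda$. Two points in the original statements need correction, as we show by example.

## 1. Introduction and Related Works

An off-policy Actor-Critic method improves one policy from data generated by another. Degris et al. (2012) proposed such a method with a state-value Critic, but its Actor omits part of the gradient. Maei (2018) supplied the missing part using the follow-on trace of Sutton et al. (2016). His main theorem (Theorem 3) asserts that the resulting algorithm, Gradient-AC, converges almost surely. It rests on a gradient formula (his Theorem 2), which has an emphatic counterpart (his Theorem 4).

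That proof differentiates the Critic's fixed point implicitly, guesses the solution of the resulting linear system, and verifies the guess with the time-reversed chain. It then refers to two-timescale theory (Borkar, 1997; 2008; Konda & Tsitsiklis, 2003) and omits the verification of its hypotheses. The omitted step is substantial, because the traces are unbounded and depend on the changing policy. Zhang et al. (2020) discuss this difficulty and avoid it by designing a different algorithm. The two-timescale theorem of Mahadevan et al. (2026) allows unbounded traces, but assumes a fixed noise chain and a unique globally attracting equilibrium. We know of no other proof for Gradient-AC.

Our tools have precedents. Tang & Abbeel (2010) and Huang & Jiang (2020) obtain policy gradients by differentiating importance-sampling estimators. The latter, who allow an arbitrary baseline in episodic problems, are closest to our Theorem 1; see also Xu et al. (2021) and Tang et al. (2023). Imani et al. (2018) and Graves et al. (2023) express the off-policy gradient through emphatic weights and true action values. Splitting noise into martingale and telescoping parts, and summing it over blocks, is classical (Benveniste et al., 1990; Kushner & Yin, 2003). We treat the projection by the Moreau-envelope argument of Davis & Drusvyatskiy (2019) and Davis et al. (2020). Related almost-sure and Markovian arguments appear in Li & Milzarek (2022), Alacaoglu & Lyu (2022) and Liu et al. (2026).

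In this paper we show that the Critic's error enters Gradient-AC only through martingale and telescoping terms, even while the policy changes. This removes the implicit differentiation, the reversed chain, the tracking of the Critic's fixed point, and the two-timescale theorem. What remains is proved in full, without quoting any stochastic-approximation theorem.

## 2. RL Setting and Notations

The state set $\mathcal S$ is finite, actions may be discrete or continuous, and $\gamma\in[0,1)$. A behavior policy $\pi_b$ generates $s_0,a_0,r_1,s_1,\dots$ in a Markov decision process. The target policies are $\pi_w$, $w\in\mathbb R^K$, and $\nabla$ is the gradient in $w$. We keep the setting of Maei (2018):

- **(A)** $\pi_b>0$. The state chain is irreducible and starts from its stationary distribution $d>0$. Rewards have finite variance under $\pi_b$ and are integrable under $\pi_w$, so that values are defined.
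- **(P)** $\pi_w$ is twice differentiable in $w$, and $\nabla\log\pi_w$ and its derivative are uniformly bounded.
- **(F)** The feature matrix $\Phi$, with rows $\phi(s)^\top$, has independent columns, and $\Phi\eta=\mathbf 1$ for some $\eta$. This covers both an intercept feature and tabular features.

Write $P_w$, $R_w$ and $V^w=(I-\gamma P_w)^{-1}R_w$ for the transition matrix, mean reward and value function of $\pi_w$. Put $D=\operatorname{diag}(d)$, $G=\Phi^\top D\Phi\succ0$ and $\phi_t=\phi(s_t)$. Norms are Euclidean or operator norms, and $C$ denotes a deterministic constant that may change between occurrences.

By (P), $|\nabla\pi_w|+|\nabla^2\pi_w|\le C\pi_w$ and $\pi_{w'}\le e^{C|w-w'|}\pi_w$. Hence we may differentiate under expectations, and $V^w$ and $\nabla V^w$ are Lipschitz on bounded sets.

Let $\mathcal F_t$ be the history through $s_t$, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Define
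$$
\rho_t=\frac{\pi_w(a_t|s_t)}{\pi_b(a_t|s_t)},\qquad g_t=\nabla\log\pi_w(a_t|s_t),\qquad \delta_t=r_{t+1}+\gamma\theta^\top\phi_{t+1}-\theta^\top\phi_t .
$$
Thus $\mathbb E_t[\rho_t\,\cdot\,]$ averages over one transition of $\pi_w$. In particular $\mathbb E_t\rho_t=1$.

## 3. The Problem Formulation

Starting from $e_0=\phi_0$, $f_0=1$ and $h_0=0$, the traces of Gradient-AC are
$$
e_{t+1}=\phi_{t+1}+\gamma\rho_te_t,\quad f_{t+1}=1+\gamma\rho_tf_t,\quad \psi_t=f_tg_t+h_t,\quad h_{t+1}=\gamma\rho_t\psi_t. \tag{1}
$$
By induction,
$$
\eta^\top e_t=f_t,\qquad |e_t|\le f_t\max_s|\phi(s)|. \tag{2}
$$

For fixed $w$, the GTD(1)-solution $\theta(w)$ is defined by $\lim_t\mathbb E[\rho_t\delta_te_t]=0$. The objective to be maximized is
$$
J(w)=d^\top\Phi\,\theta(w).
$$

## 4. The Gradient Direction of $J(w)$

**Theorem 1 (Exact Gradient for Every Critic).** *We have $J(w)=d^\top V^w$. For all fixed $w$ and $\theta$,*
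$$
\nabla J(w)=\lim_{t\to\infty}\mathbb E[\rho_t\delta_t\psi_t].
$$

Theorem 2 of Maei (2018) is the case $\theta=\theta(w)$.

*Proof.* Put $\Delta=V^w-\Phi\theta$. The mean TD error under $\pi_w$ is the vector $(I-\gamma P_w)\Delta$. Since $\rho_te_t=\sum_{k=0}^t\gamma^k\rho_{t-k}\cdots\rho_t\,\phi_{t-k}$ and $s_{t-k}\sim d$,
$$
\mathbb E[\rho_t\delta_te_t]=\sum_{k=0}^t\Phi^\top D(\gamma P_w)^k(I-\gamma P_w)\Delta=\Phi^\top D\big(I-(\gamma P_w)^{t+1}\big)\Delta .
$$
So $\theta(w)$ exists and is unique. Multiplying by $\eta^\top$ gives
$$
\mathbb E[\rho_tf_t\delta_t]=d^\top V^w-d^\top\Phi\theta-d^\top(\gamma P_w)^{t+1}\Delta . \tag{3}
$$
At $\theta=\theta(w)$ the left side tends to zero, so $J(w)=d^\top V^w$.

Now differentiate (3) with $\theta$ held fixed. By (1) and induction, $\nabla(\rho_tf_t)=\rho_t\psi_t$. The last term of (3) has gradient $O(t\gamma^t)$, because $P_w$ is stochastic. Let $t\to\infty$. ∎

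The same cancellation takes place in a single step, where the weights need not be frozen.

**Lemma 1 (One-Step Identity).** *Let $\rho_t,g_t,\delta_t$ be computed from $\mathcal F_t$-measurable weights $w_t,\theta_t$. Put $\Delta_t=V^{w_t}-\Phi\theta_t$ and $H_t(j)=h_j\Delta_t(s_j)+f_j\nabla V^{w_t}(s_j)$. Then*
$$
\mathbb E_t[\rho_t\delta_t\psi_t]=\mathbb E_t\big[\nabla V^{w_t}(s_{t+1})+H_t(t)-H_t(t+1)\big].
$$

*Proof.* The Bellman equation and its gradient in $w$ read
$$
\begin{aligned}
\mathbb E_t\big[\rho_t(\delta_t+\gamma\Delta_t(s_{t+1}))\big]&=\Delta_t(s_t),\\
\mathbb E_t\big[\rho_tg_t(\delta_t+\gamma\Delta_t(s_{t+1}))+\gamma\rho_t\nabla V^{w_t}(s_{t+1})\big]&=\nabla V^{w_t}(s_t).
\end{aligned}
$$
Add $h_t$ times the first to $f_t$ times the second, and use $\gamma\rho_t\psi_t=h_{t+1}$ and $\gamma\rho_tf_t=f_{t+1}-1$. ∎

## 5. Gradient-AC and Its Convergence

Let $\mathcal C\subset\mathbb R^K$ be a compact domain with smooth ($C^2$) boundary, not necessarily convex. Let $\Gamma$ be a measurable nearest-point projection onto $\mathcal C$.

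> **Algorithm 1 (Gradient-AC; Maei, 2018).** Fix $\theta_0$ and $w_0\in\mathcal C$. At time $t$, compute $\rho_t,g_t,\delta_t$ from $(w_t,\theta_t)$, update the traces by (1), and set
> $$\theta_{t+1}=\theta_t+\alpha_t\rho_t\delta_te_t,\qquad w_{t+1}=\Gamma(w_t+\beta_tX_t),\qquad X_t=\rho_t\delta_t\psi_t .$$

The Critic's recursion is linear:
$$
\theta_{t+1}=(I-\alpha_tA_t)\theta_t+\alpha_tb_t,\qquad A_t=\rho_te_t(\phi_t-\gamma\phi_{t+1})^\top,\qquad b_t=\rho_te_tr_{t+1}.
$$

### 5.1 Convergence Analysis

Assumption (F1) of Maei (2018) adopts the noise conditions of Konda & Tsitsiklis (2003) without listing them. We read it as importing their standing conditions, which include deterministic nonincreasing step sizes and bounded moments of all orders for $A_t$ and $b_t$. We use only the following.

- **(S)** The step sizes are deterministic, positive and nonincreasing, with $\sum\alpha_t=\sum\beta_t=\infty$ and $\sum(\alpha_t^2+\beta_t^2)<\infty$.
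- **(N)** $\sup_t\mathbb E Y_t^2<\infty$, where $Y_t=\rho_t(1+|r_{t+1}|)(f_t+|h_t|)$.

Remark 1 derives (N) from bounded third moments of $A_t$ and $b_t$. The original requirement $\alpha_t/\beta_t\to0$ is not needed.

Let $N(y)$ be the cone of outward normals to $\mathcal C$ at $y$, with $N(y)=\{0\}$ in the interior. A compact smooth boundary has exterior tangent balls of a fixed radius, so for some constant $M$,
$$
\nu^\top(y'-y)\le M|\nu|\,|y'-y|^2\qquad(y,y'\in\mathcal C,\ \nu\in N(y)). \tag{4}
$$
The projected gradient ODE $\dot w=\lim_{\epsilon\downarrow0}[\Gamma(w+\epsilon\nabla J(w))-w]/\epsilon$ has the equilibrium set
$$
\mathcal Z=\{w\in\mathcal C:\nabla J(w)\in N(w)\}.
$$

**Theorem 2 (Convergence of Gradient-AC).** *Under (A), (P), (F), (S) and (N), with probability one, $\theta_t$ is bounded, $J(w_t)$ converges, and $\operatorname{dist}(w_t,\mathcal Z)\to0$.*

The original statement calls the limit set the asymptotically stable solutions of the ODE. This agrees with Theorem 2 when all equilibria are asymptotically stable. In general the unstable ones must be included, or the statement is false (Section 7).

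We first name the terms that can be ignored.

- A sequence $x_t$ is *tame* if it is $\mathcal F_{t+1}$-measurable and $\sup_t\mathbb E|x_t|^2<\infty$.
- A sequence $c_t$ is *slow* if it is $\mathcal F_t$-measurable and, almost surely, it is bounded and $\sum|c_{t+1}-c_t|^2<\infty$.
- *Noise* is a finite sum of sequences $c_t(x_t-\mathbb E_tx_t)$ and $c_t(x_{t+1}-x_t)$, with $c$ slow and $x$ tame.

These definitions apply entrywise to vectors and matrices. We write $x_t\simeq y_t$ if $x_t-y_t$ is noise. Locally Lipschitz functions of slow sequences are slow, so a slow multiple of noise is noise.

**Lemma 2 (Noise).**

*(a) If $\xi_t$ is noise, then $\sum\alpha_t\xi_t$ and $\sum\beta_t\xi_t$ converge almost surely.*

*(b) If $v_t\in\mathbb R^{\mathcal S}$ is slow, then $v_t(s_{t+1})\simeq d^\top v_t$.*

*(c) $Y_t\le B+\text{noise}$ for a deterministic constant $B$.*

*Proof.* (a) It suffices to treat $\beta_t$. The series $\sum\beta_tc_t\mathbf 1_{\{|c_t|\le k\}}(x_t-\mathbb E_tx_t)$ is an $L^2$-bounded martingale for each integer $k$. It therefore converges, and on almost every path the indicator is identically one for some $k$.

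For the second type of term, note that $\sum\beta_t^2x_t^2<\infty$ almost surely. Summation by parts leaves a constant, a boundary term $\beta_tc_tx_t\to0$, and a series with terms bounded by
$$
(\beta_t-\beta_{t+1})|c_t|\,|x_{t+1}|+|c_{t+1}-c_t|\,\beta_{t+1}|x_{t+1}|.
$$
The first part is summable because $\sum(\beta_t-\beta_{t+1})\mathbb E|x_{t+1}|<\infty$. The second is summable by Cauchy–Schwarz.

(b) By linearity we may take $v$ constant. By irreducibility, $v-(d^\top v)\mathbf 1=(I-P_b)\hat v$ for some $\hat v$, where $P_b$ is the behavior transition matrix. Hence
$$
v(s_{t+1})\simeq v(s_t)=d^\top v+\hat v(s_t)-\mathbb E_t\hat v(s_{t+1})\simeq d^\top v .
$$

(c) We have $f_t+|h_t|\le\mathbb E_tY_t\le C(f_t+|h_t|)$. So $f_t$ and $h_t$ are tame, and
$$
f_t\simeq\mathbb E_tf_{t+1}=1+\gamma f_t,\qquad |h_t|\simeq\mathbb E_t|h_{t+1}|\le Cf_t+\gamma|h_t| .
$$
Since $\gamma<1$, each of $f_t$ and $|h_t|$ is at most a constant plus noise. Finally $Y_t\simeq\mathbb E_tY_t$. ∎

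Given $\tau>0$, cut time into consecutive *$\alpha$-blocks* $\mathcal I$, each ending as soon as its step sizes sum to at least $\tau$. Along these blocks, Lemma 2 gives, for any noise $\xi_t$,
$$
\sum_{\mathcal I}\alpha_t\to\tau,\qquad \sum_{\mathcal I}\alpha_t\xi_t\to0,\qquad \limsup\sum_{\mathcal I}\alpha_tY_t\le B\tau . \tag{5}
$$
The same holds with $\beta$ in place of $\alpha$.

**Lemma 3 (The Critic Is Bounded).** *Almost surely, $\sup_t|\theta_t|<\infty$.*

*Proof.* Since $\rho_te_t\phi_t^\top\simeq e_t\phi_t^\top\simeq e_{t+1}\phi_{t+1}^\top$,
$$
A_t\simeq\tilde A_t:=(e_{t+1}-\gamma\rho_te_t)\phi_{t+1}^\top . \tag{6}
$$
This uses nothing about how fast $w_t$ moves. By (1) and Lemma 2(b), $\tilde A_t=\phi_{t+1}\phi_{t+1}^\top\simeq G$. In particular,
$$
A_t+A_t^\top\succeq G+\text{noise}. \tag{7}
$$
Also $|A_t|+|b_t|\le CY_t$ by (2). By (5) there are constants $c,B'>0$, independent of $\tau$, such that on every sufficiently late $\alpha$-block the matrix $S=\sum_{\mathcal I}\alpha_tA_t$ satisfies
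$$
S+S^\top\succeq2c\tau I,\qquad \sum_{\mathcal I}\alpha_t(|A_t|+|b_t|)\le B'\tau .
$$
Thus $|I-S|^2\le1-2c\tau+(B'\tau)^2$. Expanding $\prod_{\mathcal I}(I-\alpha_tA_t)$ shows that it differs from $I-S$ by at most $e^{B'\tau}-1-B'\tau$. The product therefore has norm at most $q=1-c\tau+O(\tau^2)$.

Fix $\tau$ so that $q<1$. If $|\theta|=x$ at the start of a late block, then $|\theta|\le qx+B'\tau e^{B'\tau}$ at the start of the next, and $|\theta|\le e^{B'\tau}(x+B'\tau)$ in between. ∎

*Proof of Theorem 2.* **Step 1: the Actor follows the gradient.** By Lemma 3 there is a finite random $\Theta$ with
$$
|X_t|\le\Theta Y_t,\qquad |\theta_{t+1}-\theta_t|\le\Theta\alpha_tY_t,\qquad |w_{t+1}-w_t|\le2\Theta\beta_tY_t .
$$
Since $\sum(\alpha_t^2+\beta_t^2)Y_t^2<\infty$ almost surely, $\theta_t$ and $w_t$ are slow. So are $\Delta_t$ and $\nabla V^{w_t}$.

The update $X_t$ is affine in $\theta_t$ with tame coefficients, so $X_t\simeq\mathbb E_tX_t$. The quantity $H_t(j)$ combines the tame sequences $h_j\mathbf 1_{\{s_j=s\}}$ and $f_j\mathbf 1_{\{s_j=s\}}$ with the slow coefficients $\Delta_t(s)$ and $\nabla V^{w_t}(s)$. Hence $\mathbb E_tH_t(t+1)\simeq H_t(t+1)\simeq H_t(t)$. Lemma 1, Lemma 2(b) and Theorem 1 now give
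$$
X_t\simeq\nabla V^{w_t}(s_{t+1})\simeq\nabla J(w_t). \tag{8}
$$
The rest of the proof is the usual analysis of projected gradient ascent, which we include for completeness.

**Step 2: a Lyapunov function** (following Davis et al., 2020). Let $L$ bound both $|\nabla J|$ and the Lipschitz constant of $\nabla J$ on the convex hull of $\mathcal C$. For an integer $\kappa>L+6LM$ and $w\in\mathcal C$, put
$$
\Psi(w)=\max_{y\in\mathcal C}\Big\{J(y)-\frac\kappa2|y-w|^2\Big\},
$$
and let $y=w+u$ be a maximizer. Comparison with the candidate $w$ gives $\frac\kappa2|u|^2\le J(w+u)-J(w)$. Therefore
$$
\kappa|u|\le2L,\qquad u^\top\nabla J(w)\ge\tfrac{\kappa-L}{2}|u|^2 . \tag{9}
$$
By optimality, $\nabla J(y)-\kappa u\in N(y)$, and this vector has norm at most $3L$. Apply (4) to these normals at maximizers $y,y'$ for $w,w'$, and add the two inequalities. This gives
$$
(\kappa-L-6LM)\,|y-y'|\le\kappa|w-w'| .
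$$
So $u=u(w)$ is unique and Lipschitz, and $u(w)=0$ implies $w\in\mathcal Z$.

**Step 3: ascent.** The sequence $u_t=u(w_t)$ is slow. The projection gives $w_{t+1}=w_t+\beta_tX_t-\nu_t$, where $\nu_t\in N(w_{t+1})$ and $|\nu_t|\le\beta_t|X_t|$. Use the point $w_t+u_t$ both as $y'$ in (4) and as a candidate in $\Psi(w_{t+1})$. With path-dependent constants in $O(\cdot)$,
$$
\begin{aligned}
u_t^\top\nu_t&\le M\Theta\beta_tY_t|u_t|^2+O(\beta_t^2Y_t^2),\\
\Psi(w_{t+1})-\Psi(w_t)&\ge\kappa\,u_t^\top(\beta_tX_t-\nu_t)-O(\beta_t^2Y_t^2).
\end{aligned}
$$
By (8), (9) and Lemma 2(a,c),
$$
\Psi(w_{t+1})-\Psi(w_t)\ge\kappa\Big(\frac{\kappa-L}2-M\Theta B\Big)\beta_t|u_t|^2+\varepsilon_t,
$$
where $\sum\varepsilon_t$ converges. The random constant $\Theta$ only multiplies convergent series, so it need not be adapted.

Almost surely this holds for all admissible integers $\kappa$ at once. Fix such a path, and choose $\kappa$ so that the bracket is positive. Since $\Psi$ is bounded, $\Psi(w_t)$ converges and $\sum\beta_t|u_t|^2<\infty$.

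It follows that $\min_{\mathcal I}|u_t|\to0$ along $\beta$-blocks. By (5), $w_t$ moves by at most $2\Theta B\tau+o(1)$ within a block, so $\limsup|u_t|=O(\tau)$. As $\tau$ is arbitrary, $u_t\to0$. Every limit point of $w_t$ in the compact set $\mathcal C$ therefore lies in $\mathcal Z$. Finally $0\le\Psi(w_t)-J(w_t)\le L|u_t|$, so $J(w_t)$ converges. ∎

**Remark 1 (Condition (N)).** Put $W_{t,k}=\gamma^k\rho_{t-k}\cdots\rho_t(1+|r_{t+1}|)$. Unrolling (1) gives $Y_t\le C\sum_{k\le t}(k+1)W_{t,k}$, and successive conditioning gives $\mathbb EW_{t,k}\le C\gamma^k$. Moreover,
$$
W_{t,k}\le\rho_tf_t(1+|r_{t+1}|)=\frac{\eta^\top A_t\eta}{1-\gamma}+|\eta^\top b_t| .
$$
If $A_t$ and $b_t$ have bounded third moments, then $\mathbb EW_{t,k}^2\le(\mathbb EW_{t,k}\,\mathbb EW_{t,k}^3)^{1/2}\le C\gamma^{k/2}$. Minkowski's inequality gives (N).

**Remark 2 (Traces of Infinite Variance).** The exponent 2 in (S), (N) and the definition of "tame" may be replaced by any $p\in(1,2]$. Sequences that are $p$-summable are square-summable, so only the martingale step changes. There one uses $\mathbb E|\sum\xi_t|^p\le2\sum\mathbb E|\xi_t|^p$ for martingale differences (von Bahr & Esseen, 1965).

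Suppose $\rho_t\le\bar\rho$, as holds with finitely many actions. Then $\mathbb EW_{t,k}^p\le C(\gamma^p\bar\rho^{\,p-1})^k$, which decays geometrically for $p$ near 1. So with bounded ratios and step sizes $O(1/t)$, Theorem 2 holds without (N).

## 6. The Emphatic-TD($\lambda$) Critic

For $\lambda\in[0,1]$, the emphatic Critic replaces the trace $e_t$ by
$$
e_{t+1}=m_{t+1}\phi_{t+1}+\gamma\lambda\rho_te_t,\qquad m_t=\lambda+(1-\lambda)f_t,\qquad e_0=\phi_0 .
$$
The objective $J$ is now defined through the Emphatic-TD($\lambda$) solution of $\lim_t\mathbb E[\rho_t\delta_te_t]=0$ (Sutton et al., 2016).

By induction, the auxiliary traces in Theorem 4 of Maei (2018) are $f_t^\lambda=f_t$ and $z_t=(1-\lambda)h_t$. The Actor trace given by his derivation is
$$
\psi_t=f_t^\lambda g_t+z_t+\gamma\lambda\rho_{t-1}\psi_{t-1}, \tag{10}
$$
which is therefore the same $\psi_t$ as in (1). His printed recursion omits the factor $\lambda$ in (10); see Section 7.

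**Theorem 3 (Gradient and Convergence for Emphatic-AC).** *Theorems 1 and 2 hold with the emphatic Critic for every $\lambda\in[0,1]$.*

*Proof.* Since $m_{t+1}+\gamma\lambda\rho_tf_t=f_{t+1}$, (2) still holds. So the left side of (3) tends to zero at the emphatic solution, and Theorem 1 follows as before.

The proof of Theorem 2 used $e_t$ only through (2) and (7), so it remains to check (7). Relation (6) is unchanged. The matrix $Q_t=e_te_t^\top/f_t$ satisfies $|Q_t|\le Cf_t$, so $Q_t$ and $\rho_tQ_t$ are tame. We claim that
$$
\tilde A_t+\tilde A_t^\top\succeq\phi_{t+1}\phi_{t+1}^\top+Q_{t+1}-\gamma\rho_tQ_t . \tag{11}
$$
The right side equals $G+(1-\gamma)Q_t$ up to noise, and $Q_t\succeq0$, so (11) gives (7).

To prove (11), fix a vector $x$ and put $v=x^\top\phi_{t+1}$, $y=x^\top e_t/f_t$ and $c=\gamma\rho_tf_t$. Then
$$
m_{t+1}=1+(1-\lambda)c,\qquad f_{t+1}=m_{t+1}+\lambda c,\qquad x^\top e_{t+1}=m_{t+1}v+\lambda cy .
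$$
Cauchy–Schwarz gives $x^\top Q_{t+1}x\le m_{t+1}v^2+\lambda cy^2$. The quadratic form on the right of (11) is thus at most $2v^2+(1-\lambda)c(v^2-y^2)$. The form on the left equals $2v^2+2(1-\lambda)cv(v-y)$, which exceeds this bound by $(1-\lambda)c(v-y)^2\ge0$. ∎

Inequality (11) is a sample-path version of the fixed-policy stability arguments of Sutton et al. (2016) and Hallak et al. (2016).

## 7. Counterexamples to Two Printed Statements

**Unstable equilibria cannot be excluded.** Take one state, $\phi=1$, and two actions with rewards 1 and 0. Let the first action have probability $(2-\cos w)/4$, and let $\pi_b=\pi_0$ and $\mathcal C=[-1,1]$. Start at $w_0=0$, as the original algorithm prescribes. Every $g_t$ vanishes, so $w_t=0$ forever. But 0 is a strict minimum of $J$, and the asymptotically stable points are $\pm1$.

**The factor $\lambda$ in (10) is needed.** Take states and actions in $\{0,1\}$, with $s_{t+1}=a_t$, $r_{t+1}=s_t$, $\phi=1$ and uniform $\pi_b$. Let $\pi_w(1|s)=\sigma(w)$ be logistic and $\gamma>0$. Then $\nabla J=\gamma\sigma'/(1-\gamma)\neq0$.

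Omitting $\lambda$ adds to $\psi_t$ the $\mathcal F_t$-measurable term $\zeta_t=(1-\lambda)h_t+\gamma\rho_{t-1}\zeta_{t-1}$. We have $\mathbb Eh_t=\mathbb E\zeta_t=0$ and $\delta_t=s_t-(1-\gamma)\theta$. Hence
$$
\mathbb E[\rho_t\delta_t\zeta_t]=\mathbb E[s_t\zeta_t]=(1-\lambda)\gamma\sigma'\,\mathbb Ef_{t-1}\to(1-\lambda)\nabla J .
$$
The printed recursion therefore yields $(2-\lambda)\nabla J$ in this example.

## 8. Conclusions and Future Works

With a constant in the span of the features, Gradient-AC and Emphatic-AC both ascend the true averaged value $d^\top V^w$. They share one Actor, whose drift does not depend on the Critic. Their convergence follows from the Bellman equation, its gradient, and a bound on the Critic, for any ratio of step sizes.

The Critic still affects the variance of the Actor's update, and it would be useful to know which Critic minimizes it. We have not treated non-monotone step sizes, or conditions under which the noise drives the iterates away from unstable equilibria.
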